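# Quadratic Model Algorithm with Optimal Evaluation Complexity for Unconstrained Derivative-Free Optimization up to Lipschitz Third Derivatives

Claude

*Autonomous unpublished manuscript*

We study how many exact function values are needed to find a point with gradient norm at most $\varepsilon$ of a nonconvex function on $\mathbb R^n$. The function has Hölder smoothness of order $s\in(2,4]$ with constant $L$, and initial gap $\Delta$. Put $T=\Delta L^{1/(s-1)}\varepsilon^{-s/(s-1)}$. A deterministic algorithm is given that uses $O(n^{2-2/s}T+n^3)$ values. For large $n$ and large $T\le\exp(c\sqrt n)$, every randomized algorithm is shown to need $\Omega(n^{2-2/s}T)$ values. Thus, for Lipschitz third derivatives and $n^{3/2}\le T\le\exp(c\sqrt n)$, the optimal cost is of order $n^{3/2}\varepsilon^{-4/3}$. The upper bound extends to the unit box, up to terms of lower order in $1/\varepsilon$, for an affine scaling criticality measure and bounded derivatives.

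## 1. Introduction

We consider the problem
$$\min f(x)\quad\text{s.t. } l_i\le x_i\le u_i,\quad i=1,\dots,n,\tag{1}$$
where $f$ is smooth and possibly nonconvex, and only its exact values are available. The bounds are infinite until Section 6. A point is *$\varepsilon$-critical* if $\|\nabla f(x)\|\le\varepsilon$.

**Assumption 1.** Let $2<s\le4$ and $k=\lceil s\rceil-1$. The function $f$ is $C^k$ on $\mathbb R^n$, the initial point is $x^0$, and
$$\|D^kf(x)-D^kf(y)\|\le L\|x-y\|^{s-k},\qquad f(x^0)-\inf f\le\Delta .$$

Thus $s=3$ means a Lipschitz Hessian, and $s=4$ means a Lipschitz third derivative. Let $B\le\infty$ be the supremum of $\|\nabla^2f\|$ on $\{f\le f(x^0)\}$, and put
$$T=\Delta L^{1/(s-1)}\varepsilon^{-s/(s-1)},\qquad K=2+BL^{-1/(s-1)}\varepsilon^{-(s-2)/(s-1)}.$$

Theorem 1 finds an $\varepsilon$-critical point, for known $s$ and $L$, with
$$O\big(n^{2-2/s}\,T+n^2+\min\{n^3,\,n\log K\}\big)\tag{2}$$
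function values. Theorem 2 shows that $\Omega(n^{2-2/s}T)$ values are necessary when $n$ is large and $1/c\le T\le\exp(c\sqrt n)$. In this range the two bounds match as soon as $T\ge n^{1+2/s}$. On the class with $K\le2^n$, they match as soon as $T\ge n^{2/s}$. With a gradient oracle, both bounds are divided by $n$.

The main case is $s=4$. There the rate $\varepsilon^{-4/3}$ of third-order methods is reached at an average cost of $n^{3/2}$ values per step, which is less than the cost of one quadratic model.

Section 2 discusses earlier work. Section 3 presents the algorithm, Section 4 analyzes it, and Section 5 proves the lower bound. Section 6 treats finite bounds.

## 2. Literature Review

He, Wang, and Zhu [1] solve (1) by cubic regularization, with a filter on the objective and an affinely scaled model gradient. They build a fully quadratic model at every iteration and judge efficiency by counting iterations. Since such a model costs about $n^2/2$ values, their work raises two questions: how often must the model be rebuilt, and how fast can a method based on quadratic models be?

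For $s=3$, Cartis et al. [2] obtained $O(n^2\varepsilon^{-3/2})$ values. Doikov and Grapiglia [4] reduced this to $O(n^{3/2}\varepsilon^{-3/2})$ with the lazy Hessians of [3]. Adil et al. [5] used an old Hessian to precondition an accelerated method and reached $\tilde O(n+n^{1/3}T)$ gradients. Chen, Liu, Luo, and Zhang removed the logarithms; see the account in [6]. Wu et al. [6] proved the matching lower bound for gradients.

For $s=4$, third-order regularization takes $O(T)$ iterations [7], which is optimal in high dimension [8]. With finite differences it costs $O(n^3T)$ values. The method of [9] uses $O(n^{1/2}T)$ Hessians, or $O(n^{5/2}T)$ values. If the gradient is also Lipschitz, the dimension-free gradient complexity has the worse exponent $5/3$ [10–12]. For exact values and Lipschitz gradients, Xia and Yuan [13] proved a lower bound of order $n\varepsilon^{-2}$ in high dimension.

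Several ingredients below come from earlier work. The preconditioning follows [5]. Testing convexity along an accelerated run is the idea of [10]. The momentum schedule is of the FISTA-G type [15]. Nesterov [14] exploited the fact that the Hessian of a *convex* function controls its third derivative; our probes give a substitute for this fact without convexity.

Wishart matrices were used for gradient lower bounds in [16]. A hierarchy of successive tasks sharing one Wishart matrix appears in [6], which is the closest work to Section 5. Those arguments rely on matrix-vector queries. To handle scalar queries, we use right-hand sides that preserve the form of the posterior density, together with a dilation argument.

### 2.1. Notations

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced norms of matrices and tensors, and $\|\cdot\|_F$ is the Frobenius norm. We write $H[w^2]$ and $\mathcal T[w^3]$ for forms with repeated arguments, and $A+\tau$ for $A+\tau I$. The letter $C$ denotes absolute constants. Section 5 uses its own symbols, independently of Sections 3 and 4.

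## 3. Development of the Algorithm

Replace $f$ by $f(\tau\,\cdot)/(L\tau^s)$, where $\tau^{s-1}=\varepsilon/(400L)$. Then $L=1$, the gap is $O(T)$, and the Hessian is bounded by $400K$ on the level set. It suffices to reach $\|\nabla f\|\le400$.

Let $P_x$ be the Taylor polynomial of degree $k$ at $x$. Let $\mathcal T_x$ be its third derivative, which is zero if $k=2$. Then
$$\|D^j(f-P_x)(x+h)\|\le\|h\|^{s-j},\qquad j=0,1,2.\tag{3}$$
By (3), a difference formula for a $j$th derivative that is exact on cubics has error $O(t^{s-j})$ at spacing $t$. Hence, for $j\le k$, we can compute $D^jf(x)$ to any prescribed accuracy from $O(n^j)$ values.

**Definition 1.** A *probe* at $x$ along $w$ with threshold $\vartheta$ evaluates $f$ at $x\pm w$ and $x\pm2w$. It *succeeds* if one of these four values is below $\vartheta$, and it then returns that point.

### 3.1. Initialization Step

Set $\hat x=x^0$ and
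$$m=\lceil n^{2/s}\rceil,\quad r=1000m,\quad\lambda=1000r^{s-2},\quad N=\lceil\sqrt{2\lambda}\,\rceil,\quad\eta=\frac1{2\lambda N}.$$
Define positive numbers $t_j$ and momentum coefficients $\beta_j$ by
$$t_N=1,\quad t_j^2=t_{j+1}^2+t_{j+1}+1,\qquad\beta_1=0,\quad\beta_{j+1}=\frac{t_{j+1}}{t_j+1}<1.\tag{4}$$

The algorithm works in *epochs*. Each epoch has a center $\hat x$ and a matrix $M\succeq I$. Put $(v,w)=v^TMw$, $|v|=(v,v)^{1/2}$, and $|g|_*=(g^TM^{-1}g)^{1/2}$. Thus $\|v\|\le|v|$ and $|g|_*\le\|g\|$. Write $v^\circ=v/|v|$, with $0^\circ=0$.

An epoch consists of *runs*, each with a starting point $x_0$. Probes are used in three ways.

- A *long probe* is a probe at $\hat x$ with threshold $f(\hat x)-r^s$.
- $\mathrm{Test}(h,d,e)$ consists of the four long probes along $\frac r3(h^\circ\pm d^\circ\pm e^\circ)$. It fails if all four fail.
- $\mathrm{Short}(z,y)$ is the probe at $z$ along $3(y-z)^\circ$ with threshold $f(x_0)-1$.

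### 3.2. Main Step

Two rules interrupt the steps below.

**Rule A.** If a long probe succeeds, its point becomes $\hat x$. Go to Step 1.

**Rule B.** If a short probe succeeds, or an iterate satisfies $f(x_j)<f(x_0)-1$, that point becomes $x_0$ and Step 2 restarts. On the $m$th such occasion in an epoch, the point becomes $\hat x$ instead, and we go to Step 1.

**Step 1 (model).** Compute a symmetric $H$ with $\|H-\nabla^2f(\hat x)\|\le1$. If $H$ has a unit eigenvector $e$ with eigenvalue below $-\lambda$, make a long probe along $re$. Otherwise set $M=2I+H/\lambda$ and $x_0=\hat x$.

**Step 2 (run).** Put $F(x)=f(x)+200|x-x_0|^2$ and $v_0=0$. For $j=1,\dots,N$:

- *Step 2.1.* Set $y_j=x_{j-1}+\beta_jv_{j-1}$. Compute $g_j$ with $\|g_j-\nabla F(y_j)\|\le\eta$.
- *Step 2.2.* Set $d_j=-M^{-1}g_j/(2\lambda)$, shortened to $|d_j|=1/5$ if it is longer. Put $x_j=y_j+d_j$ and $v_j=x_j-x_{j-1}$.
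- *Step 2.3.* Perform $\mathrm{Test}(y_j-\hat x+d_j/3,\,d_j,\,d_j)$ and $\mathrm{Short}(x_{j-1},y_j)$. Evaluate $f(x_j)$.

After the loop, perform $\mathrm{Short}(x_N,y_j)$ for every $j<N$.

**Step 3 (finish).** Put $y=u_0=y_N$ and $\eta'=\|M\|^{-1/2}$. If $\log\|M\|\le n^2$, let $\tilde f=f$. Otherwise let $\tilde f$ be an estimate of $P_y$ whose gradient and Hessian are within $2$ of those of $f$ on $\{\|x-y\|\le1\}$. Let $R_i$ denote $\nabla\tilde f(u_i)+2\lambda(u_i-y)$, computed with error at most $\eta'$. For $i=0,1,\dots$:

- *Step 3.1.* If $|R_i|_*\le8\eta'$, put $d=u_i-y$, perform $\mathrm{Test}(y-\hat x+d/3,\,d,\,d)$, and return $u_i$.
- *Step 3.2.* Otherwise put $d=-(\lambda M)^{-1}R_i$ and $u_{i+1}=u_i+d$. If $|R_{i+1}|_*>|R_i|_*/2$, perform $\mathrm{Test}(u_i-\hat x+d/2,\,d,\,M^{-1}R_{i+1})$.

**Remark 1.** For $s>3$, nothing bounds the third derivative, so $H$ may be inaccurate arbitrarily near $\hat x$. The tests ensure that it is accurate enough in the directions actually used, or else they produce a large decrease. A third derivative is estimated only in Step 3, and only if $\|M\|>\exp(n^2)$.

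## 4. Global Complexity Analysis

**Lemma 1.** *If the probe at $x$ along $w$ with threshold $\vartheta$ fails, then*
$$|\mathcal T_x[w^3]|\le3\big(\nabla^2f(x)[w^2]+f(x)-\vartheta+16\|w\|^s\big).$$

*Proof.* Put $\theta=f(x)-\vartheta+16\|w\|^s$ and $q=\nabla^2f(x)[w^2]$. By (3), $P_x(x+jw)-f(x)\ge-\theta$ for $j=\pm1,\pm2$. The odd part $o(j)$ of this polynomial in $j$ therefore satisfies $|o(1)|\le\theta+q/2$ and $|o(2)|\le\theta+2q$. Finally, $\mathcal T_x[w^3]=o(2)-2o(1)$. $\square$

Let $\mathcal E=\{x:|x-\hat x|\le10m\}$.

**Lemma 2.** *The probe in Step 1, if made, succeeds. If it is not made, the following hold for $x,x+d\in\mathcal E$.*

*(a) If $\mathrm{Test}(x-\hat x+d/3,d,d)$ fails, then $f(x+d)\le f(x)+\nabla f(x)^Td+0.6\lambda|d|^2$.*

*(b) Suppose $\mathrm{Test}(x-\hat x+d/2,d,e)$ fails and $\|\nabla^2\tilde f-\nabla^2f\|\le2$ on $[x,x+d]$. Then*
$$e^T\big(\nabla\tilde f(x+d)-\nabla\tilde f(x)-Hd\big)\le\lambda|d||e|/5.$$

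*(c) If $f(z)\le f(x_0)+1$, $|y-z|\le1$, and $\mathrm{Short}(z,y)$ fails, then $F$ is convex on $[z,y]$.*

*Proof.* Write $\mathcal T=\mathcal T_{\hat x}$. By Lemma 1, a failed long probe with $\|w\|\le r$ gives
$$|\mathcal T[w^3]|\le3\big(H[w^2]+18r^s\big)=3\big(H[w^2]+0.018\lambda r^2\big).$$
The right side is negative for the direction used in Step 1, so that probe succeeds.

Since $H\preceq\lambda M$, the right side is at most $4\lambda r^2$ when $|w|\le r$. We use the polarization identity
$$24\,\mathcal T[h,d,e]=\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'\,\mathcal T[(h+\sigma d+\sigma'e)^3].$$
It shows that a failed $\mathrm{Test}(h,d,e)$ with $|h|\le10m$ gives
$$|\mathcal T[h,d,e]|\le\frac{18\lambda}r|h||d||e|\le0.18\lambda|d||e|.\tag{5}$$
For $x'\in\mathcal E$, (3) gives
$$\|\nabla^2f(x')-H-\mathcal T[x'-\hat x]\|\le1+(10m)^{s-2}\le0.002\lambda .$$
Integrate along $x'=x+td$, $0\le t\le1$, with weight $1-t$ for (a) and weight $1$ for (b). The resulting third-order terms are $\frac12\mathcal T[x-\hat x+d/3,d,d]$ and $\mathcal T[x-\hat x+d/2,d,e]$. Both claims follow from (5) and $\lambda\ge1000$.

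For (c), put $e=(y-z)^\circ$, so that $\|e\|\le1$. Lemma 1 gives $|\mathcal T_z[e^3]|\le\nabla^2f(z)[e^2]+145$. By (3), $\nabla^2f(z+te)[e^2]\ge-146$ for $0\le t\le1$. The regularization in $F$ adds $400$. $\square$

**Lemma 3.** *Let a run start with $|x_0-\hat x|\le7(m-1)$. If Rule B ends it, the new point is within $|\cdot|$-distance $7$ of $x_0$. If it reaches Step 3, then*
$$|y_N-x_0|\le0.15,\qquad|\nabla f(y_N)|_*\le71,\qquad f(y_N)\le f(x_0)+2.$$

*Proof.* We show by induction that every uninterrupted iteration satisfies
$$F(x_j)+\lambda|v_j|^2\le f(x_0)+j\eta.\tag{6}$$
Since $j\eta\le1$ and $f(x_j)\ge f(x_0)-1$, this implies
$$|x_j-x_0|\le0.1,\qquad|v_j|\le0.05,\qquad f(x_j)\le f(x_0)+1.$$

Assume (6) for $j-1$. Then $|y_j-x_0|\le0.15$ and $|x_j-x_0|\le0.35$, so both points lie in $\mathcal E$. Short probes reach at most $6.1$ from $x_0$. If the probes in Step 2.3 fail, Lemma 2(a) and (c) give
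$$F(x_j)-F(z)\le g_j^T(x_j-z)+\lambda|d_j|^2+\eta\tag{7}$$
for $z=x_{j-1}$.

If $d_j$ was shortened, then $|g_j|_*>0.4\lambda$. The right side of (7) is then at most $-0.15|g_j|_*+0.04\lambda+\eta\le-19$, and Rule B applies. Otherwise $g_j=-2\lambda Md_j$. Since $v_j=\beta_jv_{j-1}+d_j$, (7) becomes
$$F(x_j)-F(x_{j-1})\le\lambda\big(\beta_j^2|v_{j-1}|^2-|v_j|^2\big)+\eta.\tag{8}$$
This proves (6) and the claim about Rule B.

Suppose that Step 3 is reached. Then (7) also holds with $z=x_N$ for $j<N$, that is,
$$F(x_j)-F(x_N)\le\lambda\Big(2\sum_{i>j}(d_j,v_i)+|d_j|^2\Big)+\eta.\tag{9}$$
Define $a_1=1$, $b_0=0$, $b_j=a_j/t_j$, and $a_{j+1}=a_j+b_j$. Then $\beta_j=b_{j-1}/b_j$. Hence $b_jv_j=\sum_{i\le j}b_id_i$, and
$$2b_{j-1}(v_{j-1},v_j)+b_j|d_j|^2=b_j\big(|v_j|^2+\beta_j^2|v_{j-1}|^2\big).$$
Add (8) with weights $a_j$ and (9) with weights $b_j$. Using these two identities, we obtain
$$F(x_N)-F(x_0)\le\lambda\sum_{j=1}^N\big[(a_j+b_j)\beta_j^2|v_{j-1}|^2-(a_j-b_j)|v_j|^2\big]-\lambda b_N|d_N|^2+Na_{N+1}\eta .$$
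By (4), $(a_{j+1}+b_{j+1})\beta_{j+1}^2=a_j-b_j$ and $a_N=b_N$. The sum therefore vanishes.

Also $t_j\ge1+(N-j)/2$ and $1+1/t_{j+1}=(t_j^2-1)/t_{j+1}^2$. Thus
$$2b_N=a_{N+1}\ge t_1^2\prod_{j<N}(1-t_j^{-2})\ge\frac{N^2}4\prod_{i\ge1}\frac{i(i+4)}{(i+2)^2}=\frac{N^2}{24}.$$
Since $F(x_0)-F(x_N)\le1$, it follows that
$$|g_N|_*^2=4\lambda^2|d_N|^2\le4\lambda/b_N+8\lambda N\eta\le100.$$
Hence $|\nabla F(y_N)|_*\le11$ and $|\nabla f(y_N)|_*\le11+400\cdot0.15=71$. Convexity on $[x_{N-1},y_N]$ gives $F(y_N)\le F(x_{N-1})+11\cdot0.05\le f(x_0)+2$. $\square$

**Lemma 4.** *Step 3 uses $O(\min\{n^3,n\log K\})$ values. Either Rule A ends it, or it returns a point $u$ with $\|\nabla f(u)\|\le307$ and $f(u)\le f(\hat x)+26$.*

*Proof.* By induction over the runs of an epoch, Lemma 3 applies to each of them. Thus $|R_0|_*\le74$. While the residuals halve, the total length of the steps is at most $148/\lambda\le0.148$. All iterates therefore lie in $\mathcal E$ and in the unit ball about $y$.

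Since $\lambda M=H+2\lambda I$, the vector $R_{i+1}$ differs from $\nabla\tilde f(u_{i+1})-\nabla\tilde f(u_i)-Hd$ by at most $2\eta'$. If the test in Step 3.2 failed, Lemma 2(b) would give
$$|R_{i+1}|_*\le|R_i|_*/5+2\eta'<|R_i|_*/2.$$
So that test succeeds whenever it is made.

Consequently there are $O(1+\log\|M\|)$ iterations and only one test. Each iteration costs $O(n)$ values if $\tilde f=f$. In the other case, building $\tilde f$ costs $O(n^3)$ values and the iterations cost none. As $\|M\|\le3K$, the cost bound follows.

At the returned point, $\|R_i\|\le\|M\|^{1/2}|R_i|_*\le8$. Hence $\|\nabla f(u_i)\|\le8+1+2+296=307$. Lemma 2(a) gives
$$f(u_i)\le f(y)+71\cdot0.148+0.6\cdot148^2/\lambda\le f(y)+24,$$
and $f(y)\le f(\hat x)+2$. $\square$

**Theorem 1.** *Under Assumption 1, the algorithm returns an $\varepsilon$-critical point within the number of function values in (2), with an absolute constant. In this bound, $\Delta$ may be replaced by the decrease of $f$ from $x^0$ to the last center. With an oracle for values and gradients, the bound is divided by $n$.*

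*Proof.* Step 1 costs $O(n^2)$ values. An epoch has at most $m$ runs, which together cost $O(mNn)=O(m^{s/2}n)=O(n^2)$. Every epoch but the last lowers the value at the center by at least $m$. Steps 1 and 2 thus cost $O(n^2(1+T/m))$ in total.

Every visit to Step 3 but the last ends with a decrease of at least $r^s\ge n^2$. These visits cost $O(n^3\cdot T/n^2)=O(nT)$ in total. Lemma 4 bounds the cost of the last visit.

With gradients available, $D^jf$ costs $O(n^{j-1})$ calls and a probe costs four. The same count gives the last claim. $\square$

## 5. Optimality of the Complexity Bound

A *scalar query* returns one number $D^jf(x)[\xi_1,\dots,\xi_j]$, where $j\ge0$, the point, and the directions are chosen freely. A function value is one scalar query, and a gradient is $n$ of them.

We use three published facts about a standard Gaussian matrix $G$ of size $(i+j)\times i$.

- **(G1)** For $j\ge4$, $\Pr\{\sigma_{\min}(G)\le(j+1)/(2e\sqrt{i+j})\}\le2^{-j-1}$ [17, Proposition 10.4].
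- **(G2)** Each of the events $\sigma_{\max}(G)\ge\sqrt{i+j}+\sqrt i+t$ and $\sigma_{\min}(G)\le\sqrt{i+j}-\sqrt i-t$ has probability at most $e^{-t^2/2}$ [18].
- **(G3)** A function of $G$ that is $1$-Lipschitz for $\|\cdot\|_F$ exceeds its mean, or its median, by more than $t$ with probability at most $e^{-t^2/2}$ [18].

### 5.1. A Hard Family of Linear Systems

Fix $J=2^{21}$, $S=J^4$, and $\delta=(SJ^3)^{-1/2}$. For integers $p$ and $a$ with $2\le a\le p/J^4$, put
$$\kappa=(32p/a)^2,\qquad q=\lfloor p^2/(200Ja)\rfloor .$$
Let $A=(64p/a^2)\,G^TG$, where $G$ is standard Gaussian of size $(p+2a+1)\times p$. Its Wishart density on the positive definite cone is proportional to $\det(A)^a\exp(-a^2\operatorname{tr}A/(128p))$.

Call $A$ *regular* if $\|A\|\le\kappa$ and its increasing eigenvalues satisfy $\alpha_i\ge\max\{1,i/a\}^2$. A *task* for $A$ is a pair
$$c=a^{-1/2}(A+S)^{-1/2}\xi,\qquad z=A^{-1}c,$$
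where $\xi$ is a fresh standard Gaussian vector.

**Lemma 5.** *The matrix $A$ is regular with probability at least $1-4^{-a}-e^{-p/2}$. For regular $A$, we have $\Pr\{\|c\|>1\mid A\}\le e^{-a}$ and*
$$\operatorname{tr}(A+\tau)^{-1}\le2a/\sqrt\tau\qquad(\tau>0).\tag{10}$$

*Proof.* By interlacing, the $i$th smallest singular value of $G$ is at least the smallest one of $G$ with $i-1$ columns deleted. By (G1), the latter exceeds $(2a+i+1)/(8\sqrt p)$ except with probability $2^{-2a-i-1}$. Sum over $i$. By (G2), $\|G\|\le4\sqrt p$ except with probability $e^{-p/2}$.

The trace in (10) is at most $a\int_0^\infty(t^2+\tau)^{-1}dt$. Consequently $\mathbb E\|c\|\le1/2$. As $\|c\|$ is $(aS)^{-1/2}$-Lipschitz in $\xi$, (G3) gives the tail bound. $\square$

**Lemma 6.** *Let $\mathcal L$ be an affine space of symmetric matrices of dimension at least $p^2/4$. Let $\mu$ be a probability measure on its positive definite part, with density proportional to $\det(A)^{e_1}\det(A+S)^{e_2}$, where $e_1,e_2\ge0$. Let $A'\in\mathcal L$ be regular. If $\mathcal A\subset\mathcal L$ is a Borel set of regular matrices on which*
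$$e_1\operatorname{tr}(A^{-1}A')+e_2\operatorname{tr}\big((A+S)^{-1}A'\big)\le p^2/16,\tag{11}$$
*then $\mu(\mathcal A)\le\exp(-2^{-15}a^2)$.*

*Proof.* Put $\theta=1/(2\kappa)$ and consider $A\mapsto A+\theta(A-A')$. This map preserves $\mathcal L$ and multiplies volume by at least $(1+\theta)^{p^2/4}\ge e^{3\theta p^2/16}$.

For $A\in\mathcal A$, the image dominates $A-\theta A'$, and $\theta A'\preceq A/2$. We have $\log\det(I-Y)\ge-2\operatorname{tr}Y$ for $0\preceq Y\preceq I/2$. By (11), the density at the image is therefore at least $e^{-2\theta p^2/16}$ times the density at $A$. Thus $1\ge e^{\theta p^2/16}\mu(\mathcal A)$, which is the claim. $\square$

A *measurement* is the value at $A$ of a linear functional, which may be chosen adaptively.

**Lemma 7.** *Suppose a procedure is given $t<a$ tasks $(c_i,z_i)$ and makes at most $aq$ measurements. It then receives the vector $c$ of a new task $(c,z)$, makes at most $q$ further measurements, and lists $q$ points. The probability that $A$ is regular, $\|c\|\le1$, and some listed point is within $\delta$ of $z$ is at most $(q+1)\exp(-a/(2J^3))$.*

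*Proof.* We may assume that the procedure is deterministic. Let $\pi$ be the probability in question. Repeat the second phase separately for $b=16Ja$ new tasks, with vectors $c^{(1)},\dots,c^{(b)}$. Given $A$ and the old tasks, the repetitions are independent and identically distributed. By Jensen's inequality, all of them succeed with probability at least $\pi^b$.

*The conditional law.* Condition on the $z_i$ and the $c^{(i)}$. By Bayes' formula, the density of $A$ is proportional to $\det(A)^{a+t}\det(A+S)^{(t+b)/2}e^{-\Phi(A)}$, where
$$\Phi(A)=\frac{a^2\operatorname{tr}A}{128p}+\frac a2\sum_{i\le t}(Az_i)^T(A+S)Az_i+\frac a2\sum_{i\le b}c^{(i)T}(A+S)c^{(i)}.$$
First measure $\operatorname{tr}A$, the vectors $Az_i=c_i$, and the numbers $c_i^TAc_i$ and $c^{(i)T}Ac^{(i)}$. Then make all measurements of the procedure and its repetitions. The total number is at most
$$1+t(p+1)+b+(a+b)q\le p^2/4.$$

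Each functional is determined by earlier data. By Fubini's theorem and induction, the conditional density is the normalized restriction to the affine space $\mathcal L$ of consistent matrices. On $\mathcal L$ the function $\Phi$ is constant. So the conditional law $\mu$ is as in Lemma 6, with $e_1\le2a$ and $e_2\le b$.

*A typical event.* For regular $A$, let $U$ be its spectral projector for eigenvalues at most $J^2$. Its rank is at most $Ja=b/16$. By (10),
$$\sum_{\alpha_i>J^2}\alpha_i^{-1}\le4a/J.\tag{12}$$
Put $W=a^{-1/2}A^{-1}(A+S)^{-1/2}$. The matrix of new solutions is $Z=W\Xi$, where
$$\Xi=a^{1/2}(A+S)^{1/2}[c^{(1)},\dots,c^{(b)}].$$
Given only $A$, the matrix $\Xi$ is standard Gaussian. Let $\mathcal G(A)$ be the set of matrices $\Xi_0$ such that
$$U\Xi_0\Xi_0^TU\succeq\tfrac b4U,\qquad\|(I-U)W\Xi_0\|_F\le4\delta\sqrt b .$$

The first condition has probability at least $3/4$ by (G2). So does the second, by Markov's inequality, because (12) gives $\|(I-U)W\|_F^2\le4\delta^2$. By (G3), except with probability $\exp(-ab/(2J^3))$,
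$$\operatorname{dist}_F(\Xi,\mathcal G(A))\le\delta\sqrt{aSb}.\tag{13}$$

*Verification of (11).* Fix the data, with all $\|c^{(i)}\|\le1$, and select one point from each of the $b$ lists. Let $\mathcal A$ be the set of regular $A\in\mathcal L$ for which (13) holds and each selected point is within $\delta$ of its solution.

Take $A,A'\in\mathcal A$, with solution matrices $Z,Z'$. Let $\Xi_0\in\mathcal G(A)$ be nearest to $\Xi$. Then
$$\|A'^{1/2}Z'\|_F\le\sqrt b,\qquad\|Z-Z'\|_F\le2\delta\sqrt b,\qquad\|W(\Xi-\Xi_0)\|_F\le\delta\sqrt b .$$
Since $\kappa\ge\delta^{-2}$, the triangle inequality gives
$$\|A'^{1/2}UW\Xi_0\|_F\le\sqrt b+7\delta\sqrt{\kappa b}\le8\delta\sqrt{\kappa b}.$$
Let $w_i\in[0,\kappa]$ be the diagonal entries of $A'$ in an eigenbasis of $A$. The first condition on $\Xi_0$ gives
$$\|A'^{1/2}UW\Xi_0\|_F^2\ge\frac b{8aS}\sum_{\alpha_i\le J^2}\frac{w_i}{\alpha_i^2}.$$
The last sum is therefore at most $512a\kappa/J^3$. By the Cauchy–Schwarz inequality and (12),
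$$\operatorname{tr}(A^{-1}A')\le\big(512a\kappa J^{-3}\cdot Ja\kappa\big)^{1/2}+4a\kappa/J\le27a\kappa/J.$$
Using (10) and $a^2\kappa=1024p^2$, the left side of (11) is at most
$$(54+32)\,a^2\kappa/J\le p^2/16 .$$

Apply Lemma 6, with any fixed $A'\in\mathcal A$, to each of the $q^b$ selections. We obtain
$$\pi^b\le q^b\exp(-2^{-15}a^2)+\exp(-ab/(2J^3)).$$
Taking $b$th roots completes the proof. $\square$

### 5.2. The Hard Objective

We now build a function that forces $2^\ell$ tasks to be solved in order, where $\ell\ge1$. Its variables are $x\in\mathbb R^p$ and $y_1,\dots,y_\ell\in\mathbb R^d$, with $d=\lfloor n/(2\ell)\rfloor$ and $p=n-\ell d$.

Let $a$ be the least power of two with $a\ge(2^{11}p)^{2/s}$. For large $n$ we have $a\le p/J^4$. Moreover,
$$a\ge\sqrt p,\qquad\kappa\le\min\{p,a^{s-2}\},\qquad\sqrt\kappa\le a/64.\tag{14}$$

Take a complete binary tree of height $\ell$, with leaves $t=1,\dots,2^\ell$ from left to right. Split the leaves into consecutive groups of $a$, or one group if $2^\ell<a$. Draw an independent matrix for each group, and write $A_t$ for the matrix of leaf $t$. Draw a task $(c_t,z_t)$ for each leaf. The draw is *admissible* if all matrices are regular and all $\|c_t\|\le1$; then also $\|z_t\|\le1$.

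Let $\nu(t)$ be the lowest common ancestor of $t$ and $t+1$. Each internal node equals $\nu(t)$ for exactly one $t$.

Fix a smooth nonincreasing $\chi$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$, and $|\chi'|\le2$. Put
$$\psi_{\alpha,\beta}(r)=\int_{-\infty}^r\chi(\alpha+1-\tau)\,\chi(\tau-\beta+1)\,d\tau .$$
This function is nondecreasing, vanishes for $r\le\alpha-1$, has slope $1$ on $[\alpha,\beta]$, and is at most $\beta-\alpha+2$. Set
$$R_h=\begin{cases}2^{3h/4},&2^h\le a,\\a^{1/4}2^{3h/4},&2^h>a,\end{cases}\qquad E_0=17,\quad E_h=2E_{h-1}+3R_h,\qquad\gamma=\frac{\delta^2}{80}.$$

For each node $\nu$ of height $h\ge1$, draw an independent uniform unit vector $u_\nu\in\mathbb R^d$, and put
$$r_\nu=u_\nu^Ty_h-\tfrac12\sqrt{1+\|y_h\|^2},\qquad\omega_\nu=\big(1-\chi(r_\nu/R_h)\big)^2 .$$
For the leaves, define
$$G_t=-8-\chi(\|x\|/4)\,c_t^Tx-\gamma\,\psi_{-2,1}(r_{\nu(t)})\,\chi(2\|x-z_t\|/\delta),$$
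$$Q_t=\tfrac12\chi(\|x\|/a)\,x^T(A_t-\kappa I)x .$$
The last term of $G_t$ is its *gate*, and it is omitted for $t=2^\ell$. The gate reveals the next hidden direction only near $z_t$.

For a node $\nu$ of height $h$, with left child $\nu0$ and right child $\nu1$, define
$$G_\nu=(1-\omega_\nu)G_{\nu0}+\omega_\nu(G_{\nu1}-E_{h-1})-\psi_{1,2R_h}(r_\nu),$$
$$Q_\nu=(1-\omega_\nu)Q_{\nu0}+\omega_\nu Q_{\nu1}.$$
Finally, let
$$f=G_{\rm root}+Q_{\rm root}+\frac\kappa2\|x\|^2+\frac\gamma4\sum_{h=1}^\ell\Big(\sqrt{1+\|y_h\|^2}-1\Big).\tag{15}$$
The leaves enter $f$ with nonnegative weights that sum to one and depend only on the $y_h$.

**Lemma 8.** *For an admissible draw, $f$ satisfies Assumption 1 with $x^0=0$, $\Delta=50\cdot2^\ell$, and $L\le C$. Also $\|\nabla^2f\|\le C\kappa$.*

*Proof.* By induction, $-E_h\le G_\nu\le0$ at height $h$. Since $\sum_hR_h2^{-h}\le11$, we have $E_h\le50\cdot2^h$. Each $Q_t+\kappa\|x\|^2/2$ is nonnegative and vanishes at $x=0$. This bounds the gap.

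For $1\le j\le4$ we have $\|D^jr_\nu\|\le C(1+\|y_h\|)^{1-j}$. The weight $\omega_\nu$ varies only where $\|y_h\|\ge R_h$, so $\|D^j\omega_\nu\|\le CR_h^{-j}$. The derivatives of these orders of $G_t$ and of $\psi_{1,2R_h}(r_\nu)$ are at most $C$.

Let $\Gamma_j(h)$ be the supremum of $\|D^jG_\nu\|$ at height $h$, and put $\Gamma_0(h)=E_h$. By Leibniz's rule, $D^jG_\nu$ is a sum of three parts:

1. a convex combination of $D^jG_{\nu0}$ and $D^jG_{\nu1}$;
2. a form of norm at most $C$ that acts on the block $y_h$ only;
3. a form of norm at most $C\sum_{i=1}^jR_h^{-i}\,\Gamma_{j-i}(h-1)$.

For $j=1$ this gives $\Gamma_1(h)\le C2^{h/4}$. Now take $j=2,3,4$ in turn. The third part is at most $C2^{-h/2}$, which is summable. On a vector $\xi$ with blocks $\xi_h$, the second parts contribute at most $C\sum_h\|\xi_h\|^j\le C\|\xi\|^j$ in total. Hence $\Gamma_j(h)\le C$ for $j=2,3,4$. The same block argument covers the last sum in (15). A bounded Lipschitz map is Hölder of every exponent in $(0,1]$, so these terms have the required smoothness.

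By scaling, $\|D^jQ_t\|\le C\kappa a^{2-j}$ for $0\le j\le4$. At heights with $2^h\le a$, the two children have the same $Q$. At greater heights, Leibniz's rule multiplies the common constant in these bounds by at most $1+Ca/R_h$. The product of these factors is bounded, so the bounds also hold for $Q_{\rm root}$.

Between points at distance $\rho$, the derivative $D^kQ_{\rm root}$ thus changes by at most
$$C\kappa a^{2-k}\min\{1,\rho/a\}\le C\kappa a^{2-s}\rho^{s-k}\le C\rho^{s-k},$$
where the last step uses (14). $\square$

**Lemma 9.** *For an admissible draw, every point with $\|\nabla f\|\le\gamma/8$ satisfies $r_{\nu(2^\ell-1)}>0$ and $\|x-z_{2^\ell}\|<\delta$.*

*Proof.* If $\|x\|\ge4$, all gates vanish. The radial derivative of $Q_t+\kappa\|x\|^2/2$ is at least $\|x\|$, because $I\preceq A_t\preceq\kappa I$ and $\chi'\le0$. That of $G_t$ is at least $-1-\|x\|/2$. Their sum is at least $1$, so we must have $\|x\|<4$.

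The $x$-gradient of a gate has norm at most $20\gamma/\delta=\delta/4$. Let $\bar A$ be the weighted average of the $A_t$. Taking the inner product of $\nabla_xf$ with $x$ gives
$$x^T\bar Ax\le\|x\|(1+\delta/4+\gamma/8)\le8.\tag{16}$$

We descend from the root. Suppose a node $\nu$ of height $h$ has weight one in a neighborhood of the point. Then $f$ depends on $y_h$ only through $r_\nu$ and the last sum in (15). We claim that $r_\nu\notin[1,2R_h]$.

Suppose otherwise, and differentiate with respect to $r_\nu$. The term $-\psi_{1,2R_h}$ contributes $-1$. The gate contributes at most zero. So does the term $\omega_\nu'(G_{\nu1}-E_{h-1}-G_{\nu0})$.

The only remaining term is $\omega_\nu'(Q_{\nu1}-Q_{\nu0})$. It vanishes unless $\omega_\nu>0$ and $2^h>a$, in which case $R_h\ge a$. Let $\bar A_1$ be the weighted average of the matrices within the right subtree. Since $\omega_\nu\bar A_1\preceq\bar A$, (16) gives
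$$Q_{\nu1}-Q_{\nu0}\le\tfrac12x^T\bar A_1x\le\min\{4/\omega_\nu,\,8\kappa\}\le\sqrt{32\kappa/\omega_\nu}.$$
Also $0\le\omega_\nu'\le4\sqrt{\omega_\nu}/R_h$. By (14), the product is at most $23\sqrt\kappa/a<1/2$. Since $u_\nu^T\nabla r_\nu\ge1/2$, the derivative of $f$ along $u_\nu$ is at most $-1/4+\gamma/4$. This contradicts $\|\nabla f\|\le\gamma/8$ and proves the claim.

Thus either $r_\nu<1$ and the left child has weight one nearby, or $r_\nu>2R_h$ and the right child does. The descent ends at a leaf $t$. There $\nabla_xf$ is within $\delta/4$ of $A_t(x-z_t)$, which forces $\|x-z_t\|<\delta/2$.

Suppose $t<2^\ell$, and let $\nu=\nu(t)$ have height $h$. The descent turned left at $\nu$, so $r_\nu<1$. We have
$$\nabla_{y_h}f=-\theta\,\nabla r_\nu+\frac\gamma4\,\frac{y_h}{\sqrt{1+\|y_h\|^2}},$$
where $\theta\ge0$, and $\theta\ge\gamma$ if $r_\nu\ge-2$.

If $r_\nu\ge-2$, the derivative along $u_\nu$ is at most $-\gamma/4$. If $r_\nu<-2$, then $\|y_h\|>1$ and $y_h^T\nabla r_\nu\le r_\nu+1/2<0$, so the radial derivative is at least $\gamma/(4\sqrt2)$. Both cases contradict $\|\nabla f\|\le\gamma/8$. Hence $t=2^\ell$, and the descent turned right at its parent $\nu(2^\ell-1)$. $\square$

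**Theorem 2.** *For each $s\in(2,4]$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $1/c\le T\le\exp(c\sqrt n)$. For every randomized algorithm making at most $c\,n^{2-2/s}T$ scalar queries, there is a $C^\infty$ function satisfying Assumption 1, with $K=O(n)$, on which its output is $\varepsilon$-critical with probability at most $1/10$.*

*Proof.* Consider first (15) with tolerance $\gamma/8$. Fix the random seed of an algorithm that makes fewer than $2^\ell q$ queries. Count its output as one more query, and pad the sequence to length $2^\ell q$.

Let $f_t$ be obtained from $f$ by replacing $r_{\nu(t')}$ with the constant $-3$ for every $t'\ge t$. In $f_t$ the leaves after $t$ have weight zero, and the gate of leaf $t$ vanishes. Define an auxiliary execution by splitting the queries into $2^\ell$ consecutive windows of length $q$ and answering window $t$ from $f_t$.

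Call a query in window $t$ *lucky* if $\|x-z_t\|\le\delta$, or if $r_{\nu(t')}\ge0$ for some $t'\ge t$. Near a query that is not lucky, $f=f_t$. So, if no query is lucky, the true execution equals the auxiliary one. For an admissible draw, Lemma 9 then shows that no query, including the output, is critical.

We bound the chance of a lucky query in the auxiliary execution. The queries in window $t$ are independent of $u_{\nu(t')}$ for $t'\ge t$. The event $r_\nu\ge0$ requires $y_h\ne0$ and $u_\nu^Ty_h\ge\|y_h\|/2$. This spherical cap has measure at most $e^{-d/8}$.

Next, condition on all the $u_\nu$ and on all groups other than that of $t$. Each answer up to window $t$ is an affine function of $A_t$. Its coefficients are known from the earlier tasks and, in window $t$, from $c_t$. Each answer thus costs one measurement, and at most $aq$ measurements of $A_t$ precede window $t$. Lemma 7 applies, with the $x$-parts of the queries in window $t$ as the list.

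By Lemmas 5 and 7, the probability that the draw is inadmissible or that some query is lucky is at most
$$2^\ell\Big(4^{-a}+e^{-p/2}+e^{-a}+(q+1)e^{-a/(2J^3)}\Big)+4^\ell q\,e^{-d/8}.$$
We have $a\ge\sqrt{n/2}$ and $q\le n^2$. This expression is therefore below $1/100$ if $\ell\le2c\sqrt n$, with $c$ small and $n$ large. Averaging over the seed gives an admissible draw on which the success probability is at most $1/10$.

Finally, replace $f$ by $(8\varepsilon\tau/\gamma)f(\cdot/\tau)$, with $\tau=(C\varepsilon/L)^{1/(s-1)}$. The tolerance becomes $\varepsilon$. By Lemma 8, the Hölder constant is at most $L$ for suitable $C$, and $K=O(\kappa)=O(n)$. The gap is at most $\Delta$ for a power of two $2^\ell\le T$ of order $T$. Since $q$ is of order $n^{2-2/s}$, the theorem follows. $\square$

In the same range, $\Omega(n^{1-2/s}T)$ calls to an oracle for values and gradients are therefore necessary.

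## 6. Application to Box Constraints

Let the feasible set of (1) be $[0,1]^n$. For fixed $\mu>0$ and $g=\nabla f(x)$, the affine scaling measure of [1] is $\|\mathcal D(x)g\|$. Here $\mathcal D(x)$ is diagonal, with entries
$$\min\big\{x_i+\mu\max\{0,-g_i\},\ 1-x_i+\mu\max\{0,g_i\}\big\}.$$

**Assumption 2.** The function $f$ is $C^k$ near $[0,1]^n$. On the box, its derivatives of orders $1,\dots,k$ have norm at most $1$, and the inequalities of Assumption 1 hold with $L=1$.

**Theorem 3.** *Under Assumption 2, for $\varepsilon\le\varepsilon_0(\mu)$, a point with $\|\mathcal D(x)\nabla f(x)\|\le\varepsilon$ can be found from*
$$O\Big(n^{2-2/s}\Delta\,\varepsilon^{-s/(s-1)}+(1+\Delta/\varepsilon)\,n\,\big(n+\log(1/\varepsilon)\big)\Big)$$
*function values at feasible points. The constant depends only on $\mu$.*

*Proof.* We use the classical substitution $x_i=\sin^2w_i$ [19], and call the resulting function $\phi(w)$. The substitution acts coordinatewise, so its derivatives are bounded independently of $n$. By the chain rule, $\phi$ satisfies Assumption 1 with $L\le C$ and $B\le C$. Theorem 1 gives a point with $\|\nabla\phi\|\le\varepsilon/2$.

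At this point, choose a nearer bound for each coordinate. Put $p_i=-g_i$ if $-g_i$ points away from that bound, and $p_i=0$ otherwise. Since $|\sin2w_i|\ge\min\{x_i,1-x_i\}$,
$$\|\mathcal D(x)g\|\le\|\nabla\phi\|+\mu\|p\|^2 .$$
Let $\zeta=\sqrt{\varepsilon/(32\mu)}\le1$. Feasible one-sided differences give an estimate of $g$ with error at most $\zeta$ from $O(n)$ values. The vector $\tilde p$ formed from this estimate satisfies $\|\tilde p-p\|\le\zeta$.

If $\|\tilde p\|\le3\zeta$, the measure is at most $\varepsilon$, and we stop. Otherwise $x+\tilde p/4$ is feasible and $g^T\tilde p\le-\frac23\|\tilde p\|^2$. Hence
$$f(x+\tilde p/4)\le f(x)-\big(\tfrac16-\tfrac1{32}\big)\|\tilde p\|^2\le f(x)-\zeta^2 ,$$
and we restart from that point.

By Lemma 4, $f(x)$ exceeds the value at the last center by $O(\varepsilon^{s/(s-1)})$. This is at most $\zeta^2/2$ for small $\varepsilon$. Each restart thus begins at least $\zeta^2/2$ below the previous last center. There are $O(1+\Delta/\varepsilon)$ calls, and the decreases that govern their costs in Theorem 1 sum to at most $\Delta$. Summing these costs proves the bound. $\square$

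The leading term is $n^{3/2}\varepsilon^{-4/3}$ for $s=4$ and $n^{4/3}\varepsilon^{-3/2}$ for $s=3$. Near degenerate bounds, the affine scaling measure is weaker than the projected gradient, so Theorem 3 does not give the same bound for the latter. The lower bound has been proved for infinite bounds only. All results assume exact function values, and the constants have not been optimized for practical use.

## References

[1] L. He, P. Wang, and D. Zhu, "Projected adaptive cubic regularization algorithm with derivative-free filter technique for box constrained optimization," *Discrete Dynamics in Nature and Society*, 2021.

[2] C. Cartis, N. I. M. Gould, and P. L. Toint, "On the oracle complexity of first-order and derivative-free algorithms for smooth nonconvex minimization," *SIAM Journal on Optimization*, vol. 22, pp. 66–86, 2012.

[3] N. Doikov, E. M. Chayti, and M. Jaggi, "Second-order optimization with lazy Hessians," *ICML*, 2023.

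[4] N. Doikov and G. N. Grapiglia, "First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians," arXiv:2309.02412, 2023.

[5] D. Adil, B. Bullins, A. Sidford, and C. Zhang, "Balancing gradient and Hessian queries in non-convex optimization," arXiv:2510.20786, 2025.

[6] W. Wu, H. Zhang, C. Zhang, et al., "Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension," arXiv:2610.22208, 2026.

[7] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and P. L. Toint, "Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models," *Mathematical Programming*, vol. 163, 2017.

[8] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, 2020.

[9] N. Doikov and G. N. Grapiglia, "On the complexity of lower-order implementations of higher-order methods," preprint, 2025.

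[10] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "'Convex until proven guilty': dimension-free acceleration of gradient descent on non-convex functions," *ICML*, 2017.

[11] D. Zhou, "Sharp first-order lower bounds for higher-order smooth nonconvex optimization," arXiv:2606.05438, 2026.

[12] H. Zhang, W. Wu, F. Zhang, et al., "Matching randomized first-order bounds for higher-order smooth nonconvex optimization," arXiv:2610.17074, 2026.

[13] Y. Xia and X.-T. Yuan, "On global joint lower bounds in zeroth-order nonconvex optimization," arXiv:2610.19652, 2026.

[14] Y. Nesterov, "Superfast second-order methods for unconstrained convex optimization," *Journal of Optimization Theory and Applications*, vol. 191, 2021.

[15] J. Lee, C. Park, and E. K. Ryu, "A geometric structure of acceleration and its role in making gradients small fast," *NeurIPS*, 2021.

[16] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," *COLT*, 2020.

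[17] N. Halko, P. G. Martinsson, and J. A. Tropp, "Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Review*, vol. 53, pp. 217–288, 2011.

[18] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[19] M. J. Box, "A comparison of several current optimization methods, and the use of transformations in constrained problems," *The Computer Journal*, vol. 9, pp. 67–77, 1966.
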